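# The Exact Asymptotic Law of the Pocket Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The pocket convergence theorem says that, on a finite training set, the pocket weights are optimal with probability tending to 1. This paper replaces that statement by an asymptotic formula for the distribution of the pocket weights. The results include 1) *an explicit law*—the formula holds for rational training sets and for light-tailed inputs with an arbitrary density, and it remains accurate for rare events; 2) *almost sure convergence*—for every finite set of real inputs there is a last nonoptimal iteration, whose tail is determined up to constants; 3) *exact failure probabilities*—for rational inputs the probability of nonoptimal weights is asymptotic to an explicit power of $n$ times an explicit periodic function of $\ln n$; and 4) *exact learning curves*—for continuous data with a nondegenerate optimum, the excess error times $\ln n$ has a gamma limit and obeys a law of the iterated logarithm.**

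## I. Introduction

The pocket algorithm runs perceptron learning on randomly drawn examples and reports the weights that have gone longest without a mistake. Gallant's pocket convergence theorem [1, Theorem 1] states that for a finite training set and any $\delta>0$ there is an $N$ such that, after $n\ge N$ iterations, these weights are optimal with probability above $1-\delta$.

Muselli [2], [3] found gaps in the original argument, which in any case needs rational inputs, and proved the theorem for finite sets of real inputs. He also showed that the ratchet variant, which stores the training set, becomes optimal in finite time. These appear to be the strongest earlier forms of the theorem. The present author knows of no earlier determination of the true rate of convergence or of the law of the pocket weights.

This paper determines both, without changing the algorithm. The consequences include:

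- *Number of iterations:* For rational inputs the least valid $N$ has order $\delta^{-1/\beta}$, with $\beta$ explicit. The failure probability itself is found to within a factor $1+o(1)$.
- *Permanence:* Suppose examples are equally likely and optimal weights misclassify $d$ of them. For arbitrary real inputs, with probability $1-\delta$ the pocket is optimal at *all* iterations beyond $O(\delta^{-d})$. The exponent $d$ is best possible.
- *∞ training data:* The same law covers continuous distributions, where it gives the excess error with its exact constant.

Several ideas are borrowed. Reaching good weights through a lucky string of examples is Gallant's device [1] and rests on Novikoff's inequality [4]. The long-run behavior of the perceptron chain on nonseparable populations was studied by Burton, Dehling, and Venema [5]. Viewing a longest run as a maximum of geometric variables, and the oscillations that result, are classical for coin tossing [6], [7]. Maxima of variables attached to a Markov chain go back to Resnick and Neuts [8]. Drift and martingale methods [9] and Laplace's method [10] are standard. The main additional work is to identify *which* weights own the longest run, with an error small enough for rare events. Konstantopoulos, Liu, and Yang [11] note that the usual Poisson approximations for longest sojourns are too coarse for large deviations.

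Section II fixes notation. Section III states the three theorems, and Section IV carries the results for finite training sets over to linear machines. Proofs are collected in the appendixes.

## II. Basic Definitions

An example is a vector $E=\langle 1,E_1,\dots,E_p\rangle$ with a response $Y=\pm1$. Examples are drawn independently, and the law $\mu$ of $Z=YE$ is called the *source*. The *accuracy* of weights $w$ and the best accuracy are

$$a(w)=\mu\{z: w\cdot z>0\},\qquad P=\sup_w a(w).$$

Weights are *optimal* if $a(w)=P$. It is assumed throughout that $P<1$. For a finite training set this excludes only separable problems. For $0<x\le P$ and $t>1$, put

$$\alpha(x)=\frac{\ln x}{\ln P},\qquad \Lambda(t)=\frac{\ln t}{\ln(1/P)},$$

so that $x^{\Lambda(t)}=t^{-\alpha(x)}$.

Fig. 1 gives the algorithm. It is the longest-run rule analyzed in the appendix of [1]. The pocket weights after $n$ iterations are denoted by $W_n$.

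```
Start with π = W = 0 and run = best = 0. At each iteration draw Z.
  If π·Z > 0:  run = run + 1; if run > best, set W = π and best = run.
  Otherwise:   π = π + Z and run = 0.
```
Fig. 1. The pocket algorithm.

### A. Runs

Let $V_0=0,V_1,\dots$ be the successive values of $\pi$, and put $a_j=a(V_j)$. Let $R_j$ be the number of correct classifications that $V_j$ makes before its mistake. Given the past, the probability that $R_j=k$ and $V_{j+1}\in A$ is $a_j^k(1-a_j)K(V_j,A)$, where

$$K(w,A)=\frac{\mu\{z: w\cdot z\le0,\ w+z\in A\}}{1-a(w)}. \tag{1}$$

Hence the *path* $V=(V_j)$ is a Markov chain with kernel $K$. Given the whole path, the $R_j$ are independent and $\Pr\{R_j\ge k\mid V\}=a_j^k$.

Let $\ell(L)$ be the first index in $\{0,\dots,L\}$ at which $R_j$ is largest. When run $L$ ends, the pocket holds $V_{\ell(L)}$. So if $N_n$ mistakes occur in the first $n$ iterations, then $W_n=V_{\ell(L)}$ for $L=N_n-1$ or $L=N_n$. With $0^0=1$, independence gives, for $j\le L$,

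$$q(j,L):=\Pr\{\ell(L)=j\mid V\}=(1-a_j)\sum_{k\ge0}a_j^kU_k,\qquad U_k=\prod_{i<j}(1-a_i^k)\prod_{j<i\le L}(1-a_i^{k+1}). \tag{2}$$

### B. Regular Sources

A source is called *regular* if it is of one of two types.

*Type I:* The training set is finite and its inputs are rational.

*Type II:* Some inputs are integer valued and, given these, the others have a density. Either group may be empty. Thus $Z$ has a density on a group $G=\mathbb Z^i\times\mathbb R^{p+1-i}$. It is also required that $\mathbb E e^{c|Z|}<\infty$ for some $c>0$, and that $\mu\{z:u\cdot z<0\}>0$ for every $u\ne0$.

When all $p$ inputs are continuous, the last requirement follows from $P<1$. No smoothness and no noise model are assumed.

The perceptron cycling theorem [12] states that for any finite set of real examples there is a constant bounding $|V_j|$ on all paths. For type I, therefore, $V$ is a finite chain.

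## III. Single-Cell Models

### A. The Law of the Pocket Weights

*1) Applicability:* Any regular source.

*2) Theory:* Appendix A shows that there is a probability measure $\nu$, determined by the path, such that the averages of $f(V_j)$ converge almost surely to $\nu(f)=\int f\,d\nu$ for each bounded Borel $f$. It may be random, since the chain may have several recurrent classes. Define

$$m_k=\nu(a^k),\qquad J=\frac{n}{\nu(1/(1-a))},\qquad \nu_k(dw)=\frac{(1-a(w))\,a(w)^k}{m_k-m_{k+1}}\,\nu(dw),$$

$$\omega_k=e^{-Jm_{k+1}}-e^{-Jm_k},\qquad Q_n=\sum_{k\ge1}\omega_k\nu_k. \tag{3}$$

Each $\nu_k$ is a probability measure, and $(1-P)n\le J\le n$.

**Theorem 1:** For a regular source, $0<x\le P$, and $\eta>0$, there is a constant $C$ such that

$$\bigl|\Pr\{W_n\in A\}-\mathbb E\,Q_n(A)\bigr|\le C\,n^{1/2-\alpha(x)+\eta} \tag{4}$$

for all $n\ge1$ and all Borel sets $A\subseteq\{a\le x\}$. In particular, the law of $W_n$ is within $O(n^{-1/2+\eta})$ of $\mathbb E\,Q_n$ in total variation.

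*Proof:* Given in Appendix A.

*3) Comments:*

- Formula (3) describes a two-stage draw. A record length $k$ is chosen with probability $\omega_k$, and weights are then chosen from $\nu$ tilted by $(1-a)a^k$.
- If $a=x$ on $A$, the single term $k=\lceil\Lambda(n)\rceil$ gives $Q_n(A)\ge c\,\nu(A)n^{1-\alpha(x)}$. For a fixed such set with $\mathbb E\nu(A)>0$, the *relative* error in (4) is therefore $O(n^{-1/2+\eta})$, however large $\alpha(x)$ may be.

### B. Finite Training Sets

*1) Applicability:* Finitely many examples with real inputs, each drawn with a fixed positive probability. It is assumed that the path can reach some $w$ with $0<a(w)<P$. In the remaining degenerate case, the proof shows that the failure probabilities below are exponentially small.

*2) Theory:* Let $\tau$ be the supremum of the $n$ for which $W_n$ is not optimal. Put

$$B_n=\sum_{j\ge0}\mathbb E\bigl[\max(j,n)^{-\alpha(a_j)};\ 0<a_j<P\bigr],\qquad S_\beta(y)=\sum_{k\in\mathbb Z}P^{\beta k}e^{-yP^k}\quad(\beta,y>0).$$

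The function $y^\beta S_\beta(y)$ is continuous and positive. Shifting $k$ shows that it is periodic in $\ln y$, with period $\ln(1/P)$. Its mean over a period is $\Gamma(\beta)/\ln(1/P)$.

For rational inputs, let $\mathcal C$ denote a recurrent class of $V$, and also the event that $V$ enters it. Let $\nu_{\mathcal C}$ be its stationary law, and put

$$\nu^*_{\mathcal C}=\nu_{\mathcal C}\{a=P\},\qquad \kappa_{\mathcal C}=\frac{\nu^*_{\mathcal C}}{\nu_{\mathcal C}(1/(1-a))}.$$

Both are positive, by (11) below. Let $H_w$ be the number of $j$ with $V_j=w$.

**Theorem 2:**

(a) For real inputs, $\tau$ is finite almost surely and $\Pr\{\tau\ge n\}=\Theta(B_n)$.

(b) If the examples are equally likely and optimal weights misclassify $d$ of them, then $\Pr\{\tau\ge n\}=O(n^{-1/d})$. For no $d$ does this hold in general with a larger exponent than $1/d$, even for two Boolean inputs.

(c) Let the inputs be rational. Let $w$ be reachable, with accuracy $a\in(0,P)$, and put $\alpha=\alpha(a)$. Then

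$$\Pr\{W_n=w\}\sim\Pr\{\mathcal C\}\,\frac{\nu_{\mathcal C}(w)}{\nu^*_{\mathcal C}}\,\frac{(1-a)(P-a)}{a(1-P)}\,S_{\alpha-1}(\kappa_{\mathcal C}n)\qquad\text{if } w\in\mathcal C, \tag{5}$$

$$\Pr\{W_n=w\}\sim\frac{1-a}{a}\sum_{\mathcal C}\mathbb E[H_w;\mathcal C]\,S_\alpha(\kappa_{\mathcal C}n)\qquad\text{if } w \text{ is transient}. \tag{6}$$

Let $\beta$ be the least subscript of $S$ occurring in (5) and (6) as $w$ varies. Then $\Pr\{\tau\ge n\}=\Theta(n^{-\beta})$ and

$$\Pr\{W_n\text{ is not optimal}\}=(\Psi(\ln n)+o(1))\,n^{-\beta}, \tag{7}$$

where $\Psi$ is the positive periodic function obtained by adding the terms with subscript $\beta$.

*Proof:* Given in Appendix B.

*3) Example:* In the XOR problem of [1], the four vectors $z_i$ sum to zero, with $|z_i|^2=3$ and $z_i\cdot z_j=-1$ for $i\ne j$. The sum of a proper subset of them therefore classifies exactly that subset correctly. So the path adds the four vectors once each, in random order, and returns to 0.

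The accuracies cycle through $0,\frac14,\frac12,\frac34$, which gives $\kappa=3/25$. By (5),

$$\Pr\{W_n\text{ is not optimal}\}\sim\sum_{k\in\mathbb Z}\Bigl(\frac23\Bigr)^k\exp\Bigl(-\frac{3n}{25}\Bigl(\frac34\Bigr)^k\Bigr).$$

Here $\beta=\ln(3/2)/\ln(4/3)\approx1.409$, and the mean of $\Psi$ is about 61.

*4) Comments:*

- For rational inputs, $\mathbb E\tau<\infty$ if and only if $\beta>1$.
- By Theorem 1, an optimal $w\in\mathcal C$ occupies the pocket with limiting probability $\Pr\{\mathcal C\}\nu_{\mathcal C}(w)/\nu^*_{\mathcal C}$.
- With the ratchet of [1] on $M$ examples, there are at most $M$ replacements, and each raises the stored run length by one. Any optimal run of length $M+1$ thus makes the pocket optimal for good. The counts in steps 1 and 2 of Appendix B then give an exponentially small failure probability, so the power law (7) is the cost of omitting the ratchet.

### C. ∞ Training Data with Continuous Inputs

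*1) Applicability:* There are $p\ge2$ inputs and both responses have positive probability. Given either response, the inputs have a density that is everywhere positive and at most $Ce^{-c|E|}$. The accuracy has a unique maximizer $w^*$ on the unit sphere, and

$$P-a(w^*+h)=(1+o(1))\,D(h)\qquad\text{as } h\to0,\ h\perp w^*,$$

where $D$ is continuous, positive for $h\neq0$, and positively homogeneous of some degree $\gamma>0$.

*2) Theory:* Put $\lambda=p/\gamma$ if the bias $w_0^*$ is nonzero, and $\lambda=(p-1)/\gamma$ if it is zero. Normalize the excess error as

$$X_n=\frac{\ln n}{P\ln(1/P)}\,\bigl(P-a(W_n)\bigr).$$

**Theorem 3:** Under these conditions $X_n$ converges in distribution, and with all moments, to the gamma law with density $y^{\lambda-1}e^{-y}/\Gamma(\lambda)$. Moreover,

$$\limsup_{n\to\infty}\frac{X_n}{\ln\ln n}=1\qquad\text{almost surely}.$$

*Proof:* Given in Appendix C.

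*3) Comments:*

- A smooth maximum with nonsingular Hessian has $\gamma=2$. Then $2X_n$ is asymptotically chi-square with $p$ degrees of freedom, or $p-1$ if the optimal bias is zero. The drop occurs because the bias of $\pi$ is an integer and is exactly zero a positive fraction of the time.
- The mean excess error is asymptotic to $\lambda P\ln(1/P)/\ln n$, which does not involve $\nu$. Halving it requires squaring the number of iterations.

## IV. Linear Machines

Consider the linear machine algorithm of [1, Fig. 7] on a finite training set. Let the rival cell be chosen by a fixed rule from the current weights and example.

Kesler's construction [13] assigns one vector $z$ to each pair consisting of an example and a wrong class. An example is correct when $w\cdot z>0$ for all of its vectors, and a mistake adds one with $w\cdot z\le0$. Hence the cycling theorem and the conditional independence of Section II-A still hold. So does step 1 of Appendix A, with $\Omega$ the set of examples that an optimal machine classifies correctly.

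The proofs for finite training sets use nothing else. Thus Theorem 1 for type I, Theorem 2(a) and (c), and the upper bound in Theorem 2(b) hold for linear machines.

## V. Discussion

The pocket algorithm behaves like a sampler that weights each visited $w$ by $a(w)^k$, where $k$ grows like $\ln n$. If the best accuracy is isolated, this gives a power law for failure. If accuracies fill an interval, as in Theorem 3, it gives an excess error of order $1/\ln n$.

The results have three limitations. The constants depend on the source and may be very large, so no efficient method for minimizing errors is implied. For finite sets with irrational inputs, only the order of $\Pr\{\tau\ge n\}$ is obtained, because the existence of $\nu$ is not proved there. Infinite sources that are not of type II are not treated.

## Appendix A: Proof of Theorem 1

In all appendixes, $c$, $C$, and implied constants depend only on the source and on fixed parameters such as $x$ and $\eta$. They never depend on $n$, $A$, or the path. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. It suffices to consider large $n$.

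**1)** *Given $b>0$ and $0<\epsilon<P$, there is an $l$ such that from any $|w|\le b$ the chain enters $\{a>P-\epsilon\}$ within $l$ steps with probability at least $(\epsilon/2)^l$.*

This step does not need regularity. Choose a unit vector $u$ and $t,b'>0$ such that $\Omega=\{z:u\cdot z\ge t,\ |z|\le b'\}$ has $\mu(\Omega)>P-\epsilon/2$. While the current accuracy is at most $P-\epsilon$, the next mistake lies in $\Omega$ with probability at least $\epsilon/2$. So with probability at least $(\epsilon/2)^l$, either the chain enters $\{a>P-\epsilon\}$ within $l$ steps or its first $l$ mistakes lie in $\Omega$.

In the second case the resulting weights $w'$ satisfy

$$lt-b\le u\cdot w'\le|w'|\le(b^2+lb'^2)^{1/2},$$

which is impossible for large $l$.

**2)** *The powers of $K$ have a spectral decomposition.*

The state space is the finite reachable set for type I, and $G$ for type II. Put $\Phi(w)=e^{\theta|w|}$, and let $K$ act on the Banach space of complex Borel functions with norm $\sup|f|/\Phi$. It will be shown that there is a $\theta_0>0$ such that for each $0<\theta\le\theta_0$,

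$$K\Phi\le\rho\Phi+C\qquad\text{for some }\rho<1, \tag{8}$$

and $K$ is at distance less than 1 from a compact operator. Both claims are trivial for type I.

For type II, write $u=w/|w|$ and $\xi=|w+Z|-|w|$. Then $|\xi|\le|Z|$ and $\xi\le u\cdot Z+|Z|^2/(2|w|)$. By continuity and compactness,

$$c_0=\min_{|u|=1}\mathbb E\max(-u\cdot Z,0)>0.$$

A mistake has probability at least $1-P$. Given a mistake, $\xi$ therefore has mean at most $-c_0/2$ whenever $|w|$ exceeds some constant $b$. Since $e^t\le1+t+t^2e^{|t|}$,

$$K\Phi(w)\le(1-\theta c_0/2+C\theta^2)\Phi(w)\le\rho\Phi(w)\qquad(|w|>b)$$

for small $\theta$. On $|w|\le b$ the function $K\Phi$ is bounded. This proves (8) and shows that $1_{\{|w|>b\}}K$ has norm at most $\rho$.

Let $g$ be the density of $Z$. The density of $K(w,\cdot)$ is the translate by $w$ of $g(z)1\{w\cdot z\le0\}/(1-a(w))$. Halfspaces have finite VC dimension, so their indicators are totally bounded in $L^1$ of any finite measure [14]. Translation is jointly continuous on $G\times L^1(\Phi(v)\,dv)$. Hence the densities with $|w|\le b$ are totally bounded in $L^1(\Phi(v)\,dv)$. Rounding them to a finite net approximates $1_{\{|w|\le b\}}K$ in norm by operators of finite rank, so this operator is compact.

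By (8), $K$ is power bounded. The Yosida–Kakutani theorem [15] states that a power-bounded operator at distance less than 1 from a compact operator satisfies

$$K^j=\Pi+\sum_i\zeta_i^j\Pi_i+O(\rho_1^j) \tag{9}$$

in norm, with $\rho_1<1$. The finitely many $\zeta_i\ne1$ are distinct and have modulus 1. The operators $\Pi$ and $\Pi_i$ are projections of finite rank, and $K\Pi=\Pi K=\Pi$.

**3)** *The measure $\nu$ exists, is invariant for $K$, and has $\nu(\Phi)\le C$. For $r\ge2$, Borel $f$ with values in $[0,1]$, and $0<\epsilon<P$,*

$$\mathbb E\Bigl|\sum_{j<L}f(V_j)-L\nu(f)\Bigr|^r\le C_rL^{r/2}, \tag{10}$$

$$\nu\{a>P-\epsilon\}\ge c_\epsilon>0. \tag{11}$$

By (9), the averages of $K^j(w,\cdot)$ converge in total variation to an invariant probability measure $\Pi(w,\cdot)$. This measure does not depend on $\theta$, and (8) bounds its integral of $\Phi$ uniformly in $w$.

Since $\Pi$ has finite rank, these measures span a finite-dimensional space. Since $K\Pi=\Pi$, the sequence $\Pi(V_j,\cdot)$ is a bounded martingale in that space. Let $\nu$ be its limit. Then $\nu$ is invariant and $\nu(\Phi)\le C$.

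Put $h=\Pi f$ and $u_l=\sum_{j<l}K^j(f-h)$. By (9), $|u_l|\le C\Phi$ uniformly in $l$ and $f$. Telescoping gives

$$\sum_{j<L}(f-h)(V_j)=u_L(V_0)+\sum_{i=1}^L\bigl[u_{L-i}(V_i)-Ku_{L-i}(V_{i-1})\bigr].$$

Take $\theta=\theta_0/r$. The bracketed terms are martingale differences, and their $r$th moments are bounded, by (8) for $\theta_0$. Burkholder's inequality [16] bounds the $r$th moment of a sum of $L$ such differences by $C_rL^{r/2}$.

Next, $h(V_j)$ is a bounded martingale with limit $\nu(f)$, so

$$\mathbb E\bigl(h(V_j)-\nu(f)\bigr)^2=\lim_{i\to\infty}K^i(h^2)(0)-K^j(h^2)(0).$$

Because the limit exists, the oscillating terms of (9) contribute nothing to $K^j(h^2)(0)$. The difference is therefore $O(\rho_1^j)$. Thus the $L^r$ norms of $h(V_j)-\nu(f)$ have a bounded sum, and (10) follows. Taking $r=4$ gives almost sure convergence of the averages.

Finally, $\nu(\Phi)\le C$ gives a nonrandom $b$ with $\nu\{|w|\le b\}\ge\frac12$. Step 1 and invariance give $(l+1)\nu\{a>P-\epsilon\}\ge\frac12(\epsilon/2)^l$, which is (11).

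**4)** *The number of mistakes is close to $J$.*

Fix $0<\eta<1/8$ and put

$$\Delta=n^{1/2+\eta},\qquad k_-=\lceil(1-\eta)\Lambda(n)\rceil,\qquad k_+=\lceil\ln^2n\rceil,\qquad f_k=1_A\,(1-a)(a/x)^k.$$

Call a path *good* if $|\sum_{j<L}f(V_j)-L\nu(f)|\le\Delta$ for all $L\le2n+1$ and every $f$ among

$$\frac{1-P}{1-a},\qquad (a/P)^k,\qquad f_k\qquad(1\le k\le k_++1).$$

By (10) and a union bound, the other paths have negligible probability. For the rest of this appendix, condition on a good path.

Put $L_\pm=\lfloor J\pm3\Delta/(1-P)\rfloor$. The $L$th mistake occurs at iteration $\sum_{j<L}(R_j+1)$, whose mean is within $\Delta/(1-P)$ of $Ln/J$. This mean is at most $n-\Delta$ for $L=L_-+1$, and at least $n+\Delta$ for $L=L_++1$. The $R_j$ are independent with uniformly bounded moments of every order. Burkholder's and Markov's inequalities thus give $L_-<N_n\le L_+$, except with negligible probability.

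If $j\le L\le L'$, then $\ell(L')=j$ implies $\ell(L)=j$. Hence, up to negligible terms,

$$\sum_{j\le L_-,\ V_j\in A}q(j,L_+)\ \le\ \Pr\{W_n\in A\mid V\}\ \le\sum_{j\le L_+,\ V_j\in A}q(j,\max(j,L_-)). \tag{12}$$

**5)** *Put $y_k(t)=Jm_{k+1}+t(m_k-m_{k+1})$. Uniformly for $L_-\le L\le L_+$ and $j\le L$, up to a negligible term,*

$$q(j,L)=\bigl(1+O(n^{-1/2+2\eta})\bigr)(1-a_j)\sum_{k=k_-}^{k_+}a_j^k\,e^{-y_k(j)}. \tag{13}$$

For $k_-\le k\le k_+$ one has $P^k\le n^{\eta-1}$. Expanding the logarithms in (2) and using goodness gives

$$-\ln U_k=jm_k+(L-j)m_{k+1}+O(\Delta P^k+nP^{2k})=y_k(j)+O(n^{-1/2+2\eta}). \tag{14}$$

By (11), $m_k\ge c_\epsilon(P-\epsilon)^k$. Taking $\epsilon$ small gives $Jm_{k_-+1}\ge n^{\eta/2}$. Since $U_k$ is nondecreasing in $k$, it follows that $U_k\le2\exp(-n^{\eta/2})$ for $k\le k_-$. So the terms of (2) with $k<k_-$ have negligible sum. Those with $k>k_+$ sum to $O(P^{k_+})$, which is also negligible.

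**6)** *Summation over $j$ gives the theorem.*

By (13), each outer member of (12) equals, up to a negligible term,

$$\bigl(1+O(n^{-1/2+2\eta})\bigr)\sum_{k=k_-}^{k_+}x^k\sum_{j\le L}f_k(V_j)e^{-y_k(j)},$$

with $L=L_-$ or $L=L_+$. On $t\ge0$ the function $e^{-y_k(t)}$ is decreasing, with values in $[0,1]$. Summation by parts and goodness show that the inner sum is

$$\nu(f_k)\int_0^Je^{-y_k(t)}\,dt+O(\Delta)=x^{-k}\omega_k\nu_k(A)+O(\Delta).$$

The $\omega_k$ with $k$ outside $[k_-,k_+]$ sum to at most $e^{-Jm_{k_-}}+nP^{k_+}$, which is negligible. Each inner sum is $O(n)$, and $\sum_{k\ge k_-}x^k=O(n^{-(1-\eta)\alpha(x)})$. Therefore

$$\Pr\{W_n\in A\mid V\}=Q_n(A)+O\bigl(n^{1/2+2\eta-(1-\eta)\alpha(x)}\bigr). \tag{15}$$

The same calculation gives the right side of (15) for $\Pr\{V_{\ell(L_+)}\in A\mid V\}$. Averaging (15) over paths proves (4), since $\eta$ may be arbitrarily small. □

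## Appendix B: Proof of Theorem 2

The accuracy takes finitely many values. Let $x$ be the largest value below $P$.

**1)** *With probability $1-O(e^{-cL})$, at least $cL$ of $V_0,\dots,V_L$ are optimal.*

Apply step 1 of Appendix A with $\epsilon=(P-x)/2$ and with $b$ from the cycling theorem. Each successive block of $l+1$ indices contains optimal weights with conditional probability at least $(\epsilon/2)^l$. The count therefore dominates a binomial variable.

**2)** *$\Pr\{\tau\ge n\}\le CB_n+O(e^{-cn})$.*

Put $L_0=\lfloor(1-P)n/2\rfloor$. Every iteration is a mistake with conditional probability at least $1-P$, so $N_n>L_0$ except with probability $O(e^{-cn})$. If $N_n>L_0$ and $\tau\ge n$, then $\ell(\max(j,L_0))=j$ for some nonoptimal $V_j$.

Outside a set of paths of probability $O(e^{-cn})$, the count in step 1 holds for all $L\ge L_0$. On the remaining paths, $q(0,L_0)\le(1-P)^{cL_0}$. If $j\ge1$ and $a_j=0$, then $q(j,L)=0$. If $0<a_j<P$ and $L=\max(j,L_0)$, then (2) gives

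$$q(j,L)\le\sum_{k\ge0}a_j^k\exp(-cLP^{k+1})\le S_{\alpha(a_j)}(cLP)\le CL^{-\alpha(a_j)}.$$

Summing over $j$ and averaging proves the claim.

In the degenerate case $B_n=0$. Otherwise a single term shows that $B_n$ is at least a constant times a fixed power of $n$, so it absorbs the exponential term. Also $B_n=O(n^{1-\alpha(x)})\to0$, so $\tau<\infty$ almost surely.

**3)** *$\Pr\{\tau\ge n\}\ge cB_n$.*

Condition on the path. Put $t_j=\max(j,n)$ and $k(t)=\lceil\Lambda(t)\rceil$. For each $j$ with $0<a_j<P$, let $\mathcal E_j$ be the event that

- $R_j\ge k(t_j)$;
- $R_i<k(t_j)$ for all other $i\le t_j$;
- $R_i<k(i)$ for all $i>t_j$ with $a_i<P$.

On $\mathcal E_j$ the pocket holds $V_j$ when run $t_j$ ends, so $\tau\ge n$. These events are disjoint, because $\mathcal E_j$ forces $R_i<k(t_i)$ for every $i>j$ with $a_i<P$. By independence,

$$\Pr\{\mathcal E_j\mid V\}\ge a_j\,t_j^{-\alpha(a_j)}\,(1-1/t_j)^{t_j}\prod_{i\ge2}\bigl(1-i^{-\alpha(x)}\bigr)\ge c\,t_j^{-\alpha(a_j)}.$$

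Summing and averaging completes (a).

**4)** *Formula (5) holds.*

On the event $\mathcal C$ one has $\nu=\nu_{\mathcal C}$. On the other classes $\nu(w)=0$. Theorem 1 with $A=\{w\}$ gives $\Pr\{W_n=w\}=\mathbb E\,Q_n(\{w\})+o(n^{1-\alpha})$, where

$$Q_n(\{w\})=\nu(w)(1-a)\sum_{k\ge1}a^k\int_0^Je^{-y_k(t)}\,dt.$$

Work on $\mathcal C$ and drop it from the notation. Then $m_k=\nu^*P^k+O(x^k)$. Choose $\eta$ with $(1-\eta)\alpha(x)>1$, so that $nx^{k_-}\to0$. Replacing each $m_k$ by $\nu^*P^k$ changes $y_k(t)$ by $o(1)$, uniformly for $k\ge k_-$ and $0\le t\le J$.

The terms with $k<k_-$ are negligible before the replacement. They are also negligible after it, even if all integers $k\le0$ are included. Since $J\nu^*=\kappa n$,

$$Q_n(\{w\})\sim\frac{\nu(w)(1-a)}{\nu^*(1-P)}\sum_{k\in\mathbb Z}\Bigl(\frac aP\Bigr)^k\bigl(e^{-\kappa nP^{k+1}}-e^{-\kappa nP^k}\bigr).$$

The last sum equals $(P/a-1)S_{\alpha-1}(\kappa n)$, which gives (5).

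**5)** *Formulas (6) and (7) hold.*

The index at which $V$ enters a recurrent class has an exponential tail. So good paths may also be required to enter by index $\Delta$. On such a path, every visit to a transient $w$ has $j\le\Delta$. With $\eta$ as in step 4, this gives $y_k(j)=\kappa nP^{k+1}+o(1)$ uniformly for $k\ge k_-$. By (12) and (13), up to a negligible term,

$$\Pr\{W_n=w\mid V\}=(1+o(1))\,H_w\,\frac{1-a}{a}\,S_\alpha(\kappa n).$$

Since $\mathbb EH_w^2<\infty$, paths that are not good contribute negligibly to the mean of either side. This proves (6).

By the estimates in step 2, $\Pr\{a(W_n)=0\}$ is exponentially small. Summing (5) and (6) over the finitely many $w$ therefore gives (7).

A recurrent $w$ contributes $O(n^{1-\alpha})$ to $B_n$, and a transient one contributes $O(n^{-\alpha})$. Thus $\Pr\{\tau\ge n\}=O(n^{-\beta})$, and (7) supplies the matching lower bound.

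**6)** *The exponent $1/d$ is valid and sharp.*

With $M$ equally likely examples, $P=1-d/M$. Bernoulli's inequality gives $x\le1-(d+1)/M\le P^{1+1/d}$. Hence $\alpha(x)\ge1+1/d$ and $B_n=O(n^{-1/d})$.

For sharpness, repeat the four XOR examples $d$, $d+1$, $t$, and $t$ times, with $t>d$. As in Section III-B-3, the sum of every proper subset of the four vectors is recurrent. The optimum makes $d$ errors, and some recurrent weights make $d+1$. With $M=2d+1+2t$, the exponent in (7) is

$$\beta=\frac{\ln(1-(d+1)/M)}{\ln(1-d/M)}-1,$$

which tends to $1/d$ as $t\to\infty$. □

## Appendix C: Proof of Theorem 3

The source is of type II, with $G=\mathbb Z\times\mathbb R^p$. The density $g$ of $Z$ is positive exactly where $z_0=\pm1$, and $g(z)\le Ce^{-c|z|}$. The set $\{w:w_0=i\}$ will be called *layer $i$*.

**1)** *The measure $\nu$ is nonrandom and has a continuous density with $0<\varphi(v)\le Ce^{-c|v|}$.*

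By (1), any invariant probability measure $\nu'$ has the bounded density

$$\varphi(v)=\int\frac{g(v-w)\,1\{w\cdot v\le|w|^2\}}{1-a(w)}\,\nu'(dw)=\int g(z)\,1\{v\cdot z\le|z|^2\}\,\psi(v-z)\,dz, \tag{16}$$

where $\psi=\varphi/(1-a)$. Both $g$ and $\psi$ are bounded and integrable, translation is continuous in $L^1$, and the sphere $v\cdot z=|z|^2$ is null. Hence $\varphi$ is continuous.

Choose $(i,u)$ in the support of $\nu'$ with $u\ne0$. By (16), $\varphi(i+1,-tu)>0$ for large $t$, so the support is unbounded in layer $i+1$. Whenever the support is unbounded in a layer, taking $|w|\ge|v|$ in (16) shows that $\varphi>0$ throughout both neighboring layers. By induction, $\varphi>0$ everywhere.

If two invariant probability measures differed, the positive and negative parts of their difference would be nonzero, invariant, and mutually singular. This contradicts positivity, so $\nu$ is unique. The exponential bound follows from (16) and $\nu(\Phi)\le C$.

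**2)** *Put $s=\ln(P/a)$. Then $F(t):=\nu\{s\le t\}\sim ct^\lambda$ as $t\to0$.*

Hyperplanes through the origin are $\mu$-null, so $a$ is continuous on the unit sphere. Small $s(w)$ therefore forces the direction of $w$ to be near $w^*$. Use the coordinate $h=w/(w\cdot w^*)-w^*$ for such directions.

Suppose $w_0^*\ne0$. The relevant weights are $i(\pm1,v)$, with $i\ge1$ and the sign of $w_0^*$. The coordinate $v$ has density $\sum_{i\ge1}i^p\varphi(i(\pm1,v))$, which is continuous and positive by step 1. Since $v$ and $h$ are smooth charts for the same directions, $h$ has a continuous positive density near 0, in dimension $p$.

Suppose $w_0^*=0$. Outside layer 0 one has $|h|\ge1/|w|$, so $s\le t$ forces $|w|\ge ct^{-1/\gamma}$. These weights contribute $O(\exp(-ct^{-1/\gamma}))$. Within layer 0, $h$ has the continuous positive density $\int_0^\infty r^{p-1}\varphi(r(w^*+h))\,dr$, in dimension $p-1$.

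In either case the dimension is $\lambda\gamma$. For each $\epsilon>0$ and small $t$, the set $\{s\le t\}$ lies between the two sets $\{D\le(1\pm\epsilon)Pt\}$. By homogeneity, their volumes are a fixed positive multiple of $((1\pm\epsilon)t)^\lambda$. The claim follows.

**3)** *The gamma limit holds.*

Put $F_k(y)=k^\lambda F(y/k)$. By step 2, $F_k(y)\to cy^\lambda$ and $F_k(y)\le Cy^\lambda$. Under $\nu_k$, the variable $ks$ has law proportional to $(1-Pe^{-y/k})e^{-y}\,dF_k(y)$. This law therefore tends to the gamma law. Integration by parts also gives

$$m_k=\Theta(k^{-\lambda}P^k),\qquad \nu_k\{s>t\}\le C\int_{kt}^\infty y^\lambda e^{-y}\,dy. \tag{17}$$

For small $t$ with $kt\ge1$, restricting to $t<s\le(1+\eta)t$ gives

$$\nu_k\{s>t\}\ge c\,e^{-(1+\eta)kt}. \tag{18}$$

The $\omega_k$ with $k<k_-$ have negligible sum, and those with $k>(1+\eta)\Lambda(n)$ sum to at most $n^{-\eta}$. Now

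$$X_n=\Lambda(n)\bigl(1-e^{-s(W_n)}\bigr)\le\Lambda(n)\min(1,s(W_n)).$$

Since $\eta$ is arbitrary, Theorem 1 gives convergence in distribution. The errors in total variation are negative powers of $n$, and $X_n=O(\ln n)$. So (17) bounds every moment of $X_n$ uniformly, and the moments converge as well.

**4)** *The upper limit is at most 1.*

For $\sigma>0$ put $A_n=\{s>\sigma\ln\ln n/\Lambda(n)\}$, and use Appendix A with $A=A_n$ and $x=P$. Take $\sigma>1$, and $\eta$ with $\sigma(1-2\eta)>1$.

On a good path, the probability that $W_t\in A_n$ for some $t\in[n,2n]$ is, up to a negligible term, at most

$$\sum_{j\le2n,\ V_j\in A_n}q(j,\max(j,L_-)).$$

For $k_-\le k\le k_+$, (14) gives $U_k\le2e^{-Jm_{k+1}}$ when $j\le L_+$. This bound persists for $j>L_+$, since the product only gains factors. Other values of $k$ contribute negligibly, as before. By goodness, the sum is at most

$$C\sum_{k\ge k_-}nm_k\,e^{-Jm_{k+1}}\,\nu_k(A_n)+O(n^{-1/2+2\eta}).$$

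Since $cm_k\le m_{k+1}\le Pm_k$,

$$\sum_{k\ge1}nm_k\,e^{-Jm_{k+1}}\le C. \tag{19}$$

By (17), $\nu_k(A_n)\le C(\ln n)^{-\sigma(1-2\eta)}$ for $k\ge k_-$. The probabilities are thus summable along $n=2^i$. The Borel–Cantelli lemma gives $\limsup X_n/\ln\ln n\le\sigma$.

**5)** *The upper limit is at least 1.*

Take $\sigma<1$, and $\eta$ with $\sigma(1+\eta)^3<1$. Put $n_i=\lceil\exp(i^{1+\eta})\rceil$, and let $L_i$ be the value of $L_+$ for $n=n_i$. Almost every path is good for $n_i$ and $A_{n_i}$ for all large $i$. Condition on such a path.

By (18) and the remark after (15),

$$\Pr\{V_{\ell(L_i)}\in A_{n_i}\mid V\}\ge c(\ln n_i)^{-\sigma(1+\eta)^2},$$

and these numbers have infinite sum. By (13), (17), and (19), up to a negligible term,

$$\Pr\{\ell(L_i)\le L_{i-1}\mid V\}\le C\,\frac{n_{i-1}}{n_i}(\ln n_i)^{2\lambda},$$

and these have finite sum.

Let $\ell_i'$ be the first index in $(L_{i-1},L_i]$ with the longest run in that block. It equals $\ell(L_i)$ unless $\ell(L_i)\le L_{i-1}$. The events $\{V_{\ell'_i}\in A_{n_i}\}$ are independent given the path, and their probabilities have infinite sum. The two Borel–Cantelli lemmas now show that $V_{\ell(L_i)}\in A_{n_i}$ infinitely often.

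For each such $i$, run $L_i$ ends at an iteration $t\ge L_i\ge(1-P)n_i$, and $W_t\in A_{n_i}$. Since $\ln t/\ln\ln t$ is eventually increasing, $X_t/\ln\ln t\ge\sigma-o(1)$ at these iterations. Letting $\sigma\to1$ in steps 4 and 5 finishes the proof. □
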